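# Data Uncertainty in Markov Chains: Short Proofs of the Row-wise Reformulation and of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goh, Bayati, Zenios, Singh and Moore studied the smallest discounted value of a finite Markov chain whose transition matrix ranges over a compact uncertainty set. They proved that this value equals the optimum of a semi-infinite linear program when the set has a row-wise structure, and that it is NP-hard to compute for general polytopes. We give short proofs of both results at full strength. The reformulation follows from one linear identity, by changing a single factor of a worst-case matrix. This argument adapts classical policy improvement and needs no Bellman operator, fixed-point theorem, or convexity. The hardness result follows by multiplying the value equations together and applying the arithmetic–geometric mean inequality, with no use of recurrence or return times.

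## 1 Introduction

Transition probabilities estimated from limited data are imprecise, and so is any discounted cost computed from them. Goh et al. (2018), motivated by cost-effectiveness studies in medicine, asked for the exact range of that cost as the transition matrix moves within a compact uncertainty set.

Their answer has two parts. Their main theorem concerns *row-wise* sets, in which the rows are fixed mixtures of factors that vary independently. For these sets, it converts the nonconvex worst-case problem into a linear program with infinitely many constraints. A companion proposition shows that the problem is NP-hard when the matrix is instead required to be doubly stochastic and supported on a given graph.

### 1.1 Contributions

We reprove both results from the definitions.

For the main theorem, we take a matrix that is worst for the uniform initial distribution and check directly that its value vector is feasible in the linear program. Changing one factor of this matrix creates a constraint slack whose entries all have the same sign. Minimality excludes the negative sign, and slacks add across factors. The only existence result needed is that a continuous function attains its minimum on a compact set, which is already implicit in posing the problem. The original proof is also brief, but it delegates the construction of the feasible vector to the contraction mapping principle for a nonlinear operator. Our proof removes that operator and everything attached to it.

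For the hardness result, we bound the value by one product inequality. In the case of equality, the value vector lists the vertices in the order of a Hamiltonian cycle. This replaces the stationary distributions, mean return times, and backward induction on almost-sure events used in the original proof.

### 1.2 Organization of the Paper

We compare our arguments with earlier ones in §2. The model and the hardness result are in §3, and the main theorem is in §4. We conclude in §5. The Appendix contains both proofs.

## 2 Related Literature

Our Theorem 1 and Proposition 1 are due to Goh et al. (2018), and carry the same numbers in the working-paper version of that article. Goyal and Grand-Clément (2023), who call the row-wise structure *r-rectangularity*, also analyze worst-case evaluation through the fixed point of a contraction. So do Grand-Clément et al. (2024), who characterize the uncertainty sets for which dynamic programming is valid. Grand-Clément (2026) gives a recent account of this approach.

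Several proofs in the theory of Markov decision processes (MDPs) do without a contraction argument for the Bellman operator. Sargent and Stachurski (2023) use order-theoretic fixed-point theorems. Szepesvári (2021) forms the pointwise supremum of the values of memoryless policies and shows that a greedy policy attains it. The linear programming approach of d'Epenoux (1963) shows that an optimal solution has a tight constraint in every state. When adapted to row-wise sets, each of these produces a candidate vector and then a matrix that is greedy for it in all rows at once. Our proof makes a single extremal choice and has no separate greedy step.

The closest antecedent is the policy improvement argument of Howard (1960) and Blackwell (1962), and identity (5) below is standard in that theory. When each factor controls exactly one row, our proof is their argument with one action switched at a time, and we claim no new idea in that case. Our observation is that the argument survives when a factor is shared among many rows, because the switch is still of rank one. The gain for Theorem 1 is therefore one of economy, obtained with a classical technique.

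The link between Hamiltonian cycles and doubly stochastic chains was developed by Borkar et al. (2009) and Litvak and Ejov (2009), through perturbed chains and their fundamental matrices. Wiesemann et al. (2013) prove NP-hardness of worst-case evaluation by a different reduction, which does not give the Hamiltonian characterization. The fact that a doubly stochastic matrix cannot decrease the product of the entries of a positive vector goes back to Schur (1923). We have not seen it applied to this problem.

**Notation**

Vectors are columns, a prime denotes transposition, and inequalities between vectors or matrices hold entry by entry. We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for the $i$th unit vector, and $\Delta_N$ for the set of probability vectors in $\mathbb R^N$. A minimum over the empty set is $+\infty$.

## 3 Model

Fix a reward vector $\mathbf r\in\mathbb R^N$, an initial distribution $\boldsymbol\pi_0\in\Delta_N$, and a discount factor $\alpha\in(0,1)$. For a stochastic $N\times N$ matrix $\mathbf P$, define

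$$
\mathbf R(\mathbf P):=\sum_{t=0}^\infty\alpha^t\mathbf P^t=(\mathbf I-\alpha\mathbf P)^{-1},\qquad \mathbf v(\mathbf P):=\mathbf R(\mathbf P)\,\mathbf r. \tag{1}
$$

The series shows that $\mathbf R(\mathbf P)\ge\mathbf I$. The inverse shows that $\mathbf v(\mathbf P)$ is continuous in $\mathbf P$ and solves $\mathbf v=\mathbf r+\alpha\mathbf P\mathbf v$. Given a compact set $\mathcal P$ of stochastic matrices, we study

$$
\underline f:=\min_{\mathbf P\in\mathcal P}\ \boldsymbol\pi_0'\mathbf v(\mathbf P). \tag{2}
$$

We place no sign restriction on $\mathbf r$, so the corresponding maximum is covered by negating $\mathbf r$.

### 3.1 Structure of Uncertainty Sets

**Assumption 1** *There are vectors $\mathbf u_1,\dots,\mathbf u_K\ge\mathbf 0$ with sum $\mathbf e$, and nonempty sets $\mathcal Z_1,\dots,\mathcal Z_K\subseteq\Delta_N$, such that*

$$
\mathcal P=\Big\{\sum_{k=1}^K\mathbf u_k\mathbf z_k' \;:\; \mathbf z_1\in\mathcal Z_1,\dots,\mathbf z_K\in\mathcal Z_K\Big\}.
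$$

We call the $\mathbf z_k$ *factors*. Goh et al. (2018) also require each $\mathcal Z_k$ to be convex with a semidefinite representation. That requirement matters for computation, but our proof does not use it.

### 3.2 Complexity of (2) without the Row-wise Structure

Let $G$ be a directed graph on $\{1,\dots,N\}$ with edge set $E$ and no self-loops. Consider the instance of (2) given by

$$
\boldsymbol\pi_0=\mathbf r=\mathbf e_1,\qquad
\mathcal P=\{\mathbf P\ge\mathbf 0:\ \mathbf P\mathbf e=\mathbf P'\mathbf e=\mathbf e,\ \ P_{ij}=0\text{ for }(i,j)\notin E\}. \tag{3}
$$

**Proposition 1** *In instance (3), $\underline f\ge 1/(1-\alpha^N)$, with equality if and only if $G$ has a Hamiltonian cycle. Hence, for each fixed rational $\alpha\in(0,1)$, problem (2) is NP-hard when $\mathcal P$ is a polytope given by linear constraints.*

The inequality comes from multiplying the equations $\alpha\mathbf P\mathbf v=\mathbf v-\mathbf e_1$ together. The two sides involve nearly the same product of entries of $\mathbf v$, and after cancellation only $v_1$ remains.

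## 4 Analysis

### 4.1 The Semi-infinite Reformulation

Define the *slack* of a vector $\mathbf v$ at a matrix $\mathbf P$ by $\mathbf s(\mathbf P,\mathbf v):=\mathbf r+\alpha\mathbf P\mathbf v-\mathbf v$. The linear program of Goh et al. (2018) is

$$
f_*:=\sup\big\{\boldsymbol\pi_0'\mathbf v:\ \mathbf v\in\mathbb R^N,\ \ \mathbf s(\mathbf P,\mathbf v)\ge\mathbf 0\ \text{ for all }\mathbf P\in\mathcal P\big\}. \tag{4}
$$

**Theorem 1** *Let $\mathcal P$ be a nonempty compact set of stochastic matrices. Then $f_*\le\underline f$. If $\mathcal P$ also satisfies Assumption 1, then $f_*=\underline f$ and the supremum in (4) is attained.*

Both statements rest on the identity

$$
\mathbf v(\mathbf P)-\mathbf v=\mathbf R(\mathbf P)\,\mathbf s(\mathbf P,\mathbf v)\qquad\text{for all }\mathbf v\in\mathbb R^N, \tag{5}
$$

which results from multiplying $\mathbf s(\mathbf P,\mathbf v)=\mathbf r-(\mathbf I-\alpha\mathbf P)\mathbf v$ by $\mathbf R(\mathbf P)$.

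**Remark 1** *The proof uses Assumption 1 to replace one factor while keeping the others. In (3), the column constraints make it impossible to change one row alone.*

### 4.2 Generalizations

Stochasticity and $\alpha<1$ enter the proof of Theorem 1 only by ensuring that the series in (1) converges. The same proof therefore applies with $\alpha=1$ and arbitrary nonnegative vectors $\mathbf u_k$ and $\mathbf z_k$, provided that $\mathcal P$ is compact and each of its matrices has spectral radius below one.

For example, let $\mathcal P$ be compact and satisfy Assumption 1. Suppose that a target set of states is reached almost surely from every state under every $\mathbf P\in\mathcal P$. Delete the target coordinates from all $\mathbf u_k$ and $\mathbf z_k$, and take $\alpha=1$ and $\mathbf r=\mathbf e$. For an initial distribution on the remaining states, (4) then gives the smallest expected hitting time of the target.

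## 5 Conclusion

Both results of Goh et al. (2018) can be read from the linear equation $\mathbf v=\mathbf r+\alpha\mathbf P\mathbf v$. For compact row-wise sets, a rank-one change in this equation shows that a worst-case value vector for the uniform initial distribution is feasible in (4). For the doubly stochastic instance (3), the product of its rows detects Hamiltonian cycles.

## Appendix: Proofs

**Proof of Proposition 1.** If $\mathcal P$ is empty, then $\underline f=+\infty$ and $G$ has no Hamiltonian cycle, since the permutation matrix of such a cycle would lie in $\mathcal P$. Otherwise, let $\mathbf P$ attain the minimum and put $\mathbf v=\mathbf v(\mathbf P)$. Then $\underline f=v_1$, $\mathbf v\ge\mathbf e_1$, and

$$
\alpha(\mathbf P\mathbf v)_1=v_1-1,\qquad \alpha(\mathbf P\mathbf v)_i=v_i\quad(i\ne1). \tag{6}
$$

First, we prove the bound. Let $S=\{i:v_i>0\}$, which contains $1$, and let $n=|S|$. If $i\notin S$, then (6) gives $P_{ij}=0$ for all $j\in S$. So each column of the $S\times S$ block of $\mathbf P$ sums to one. The $n$ row sums of the block are at most one and total $n$, so they also equal one. The weighted arithmetic–geometric mean inequality, applied in each row, now gives

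$$
\prod_{i\in S}(\mathbf P\mathbf v)_i\ \ge\ \prod_{i\in S}\prod_{j\in S}v_j^{P_{ij}}\ =\ \prod_{j\in S}v_j. \tag{7}
$$

By (6), the left side is $\alpha^{-n}(1-1/v_1)\prod_{i\in S}v_i$. Hence $1-1/v_1\ge\alpha^n\ge\alpha^N$, that is, $v_1\ge1/(1-\alpha^N)$.

Second, suppose that equality holds. Then $n=N$ and the mean inequality is tight in every row, so $v_j=(\mathbf P\mathbf v)_i$ whenever $P_{ij}>0$. Follow any walk $1=i_0,i_1,\dots,i_N$ along positive entries of $\mathbf P$. By (6) and $v_1-1=\alpha^Nv_1$, the first step reaches the value $\alpha^{N-1}v_1$, and each step from a vertex other than $1$ divides the value by $\alpha$. A vertex with value below $v_1$ is not vertex $1$, so induction gives

$$
v_{i_t}=\alpha^{N-t}v_1\qquad(t=1,\dots,N).
$$

These values are distinct, so $i_1,\dots,i_N$ lists every vertex once. Only the last value equals $v_1$, so $i_N=1$ and the walk is a Hamiltonian cycle of $G$.

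Conversely, the permutation matrix of a Hamiltonian cycle lies in $\mathcal P$ and has value $1+\alpha^N+\alpha^{2N}+\cdots=1/(1-\alpha^N)$.

Finally, for fixed rational $\alpha$, both (3) and the threshold $1/(1-\alpha^N)$ can be written down in polynomial time. Deciding whether a directed graph has a Hamiltonian cycle is NP-complete (Karp 1972), so (2) is NP-hard. $\square$

**Proof of Theorem 1.** If $\mathbf v$ is feasible in (4), then (5) and $\mathbf R(\mathbf P)\ge\mathbf 0$ give $\mathbf v\le\mathbf v(\mathbf P)$ for every $\mathbf P\in\mathcal P$. Hence $f_*\le\underline f$.

Under Assumption 1, let $\mathbf Q=\sum_k\mathbf u_k\mathbf q_k'$ minimize $\mathbf e'\mathbf v(\cdot)$ over the compact set $\mathcal P$, and put $\mathbf v=\mathbf v(\mathbf Q)$. For any $\mathbf P=\sum_k\mathbf u_k\mathbf z_k'\in\mathcal P$,

$$
\mathbf s(\mathbf P,\mathbf v)=\alpha(\mathbf P-\mathbf Q)\mathbf v=\sum_k c_k\mathbf u_k,\qquad\text{where } c_k:=\alpha(\mathbf z_k-\mathbf q_k)'\mathbf v .
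$$

Let $\mathbf Q_k\in\mathcal P$ be obtained from $\mathbf Q$ by replacing only the factor $\mathbf q_k$ with $\mathbf z_k$. Then $\mathbf s(\mathbf Q_k,\mathbf v)=c_k\mathbf u_k$, so minimality and (5) give

$$
0\ \le\ \mathbf e'\big(\mathbf v(\mathbf Q_k)-\mathbf v\big)\ =\ c_k\;\mathbf e'\mathbf R(\mathbf Q_k)\mathbf u_k .
$$

If $\mathbf u_k\ne\mathbf 0$, then $\mathbf e'\mathbf R(\mathbf Q_k)\mathbf u_k\ge\mathbf e'\mathbf u_k>0$, and so $c_k\ge0$. Thus $\mathbf s(\mathbf P,\mathbf v)\ge\mathbf 0$. Since $\mathbf P$ was arbitrary, $\mathbf v$ is feasible in (4), and $f_*\ge\boldsymbol\pi_0'\mathbf v(\mathbf Q)\ge\underline f$. Together with the first paragraph, this shows that $f_*=\underline f$ and that $\mathbf v$ attains the supremum. $\square$
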